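# The Minimax Rate of Offline Reinforcement Learning with Trajectory-Wise Reward Depends on the Size of the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning (RL) from one score per trajectory is regarded as no harder than offline RL from per-step rewards, up to factors polynomial in the horizon. The results behind this view assume that the reward noise is unrelated to where the agent goes next. The standard Markov decision process (MDP) makes no such assumption, and we show that without it the conclusion is false. Consider a linear MDP with $S$ states, feature dimension $d$ and horizon $H$. An unknown Markov policy with single-policy concentrability $C$ generates $T$ trajectories, of which $N$ receive an unbiased score in $[0,H]$. We prove that the minimax suboptimality is
$$\widetilde\Theta\Big(\min\Big\{H,\ H^2\sqrt d\,\Big(\sqrt{C/N}+C\sqrt{S/(NT)}\Big)\Big\}\Big).$$
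The second term has no counterpart under per-step rewards. It makes learning impossible on infinite state spaces, even with $H=2$, $d=4$, known transitions and exact returns. Linear least-squares reward redistribution is inconsistent already with four states. We attain the optimal rate with a new algorithm, Matched-Action Reward Decomposition (MARD), which compares each logged action with another action taken at the same or a nearby state. On the state space $[0,1]^D$ with an $\alpha$-Hölder behavior policy, MARD attains the optimal rate $N^{-1/2}+(NT)^{-\alpha/(D+2\alpha)}$. If the behavior policy can be sampled, the dependence on the state space disappears.

## I. Introduction

Function approximation is valuable in reinforcement learning (RL) because it removes the number of states from the sample complexity. In a linear Markov decision process (MDP) [1], for example, offline learning needs a number of trajectories determined by the feature dimension, the horizon and the coverage of the data [2]. Such guarantees use a reward label at every step. Many datasets record only one score for each episode, called the *trajectory-wise reward*.

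Xu, Wang, Zou and Liang [3] began the theory of offline RL with this feedback. Their algorithm PARTED regresses the score on the visited state-action pairs and runs pessimistic value iteration with the fitted rewards. Jia, Rakhlin and Xie [4] then showed that state-action coverage suffices for this kind of regression. Ren and Xie [5] obtained the rate $\widetilde O(H^2\sqrt{C/N})$ under single-policy coverage. None of these bounds involves the number of states. Together they suggest that losing the per-step rewards costs only a polynomial in the horizon.

These analyses share an assumption. If $Y$ is the score of the trajectory $\tau$ and $R_h$ is the mean reward at step $h$, they require
$$\mathbb E[Y\mid\tau]=\sum_{h=1}^H R_h(s_h,a_h).\tag{1}$$
Equation (1) does not follow from $Y$ being the sum of the rewards. An MDP draws the reward and the next state jointly [6], so later states can reveal earlier reward noise. A click earns a reward and also changes the user's state. The distance that a robot covers is its reward and also determines its position. With per-step rewards this dependence is harmless, and only the mean $R_h$ has to be modeled. With a single score it raises a basic question.

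*Under the assumptions that make offline RL with per-step rewards tractable in large state spaces, is it still tractable with trajectory-wise rewards?*

We show that the answer is no, and we determine how much data is needed.

### A. Main Contributions

We study linear MDPs in which the reward may be correlated with the next state. Our first contribution is a lower bound. If the behavior policy is unknown and all trajectories are scored, then finding an $\varepsilon$-optimal policy takes
$$N\gtrsim \frac{dCH^4}{\varepsilon^2}+\frac{CH^2\sqrt{dS}}{\varepsilon}\tag{2}$$
trajectories. For states described by $D$ bits, the second term grows as $2^{D/2}$. This growth persists when $H=2$, the transitions are known, every policy is covered and the score is the exact return. Thus the two kinds of feedback are exponentially separated in offline RL. The results of [3]–[5] concern the model (1), and our bound shows that this restriction cannot be lifted.

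Our second contribution is an algorithm, MARD, that matches (2) in all five parameters, up to logarithms. It rests on the observation that a second action drawn at the same state turns the logged action into a fair coin flip. The second action can come from an unscored trajectory, and we find the optimal trade-off between scored and unscored data.

Our third contribution concerns continuous state spaces. There the optimal rate is governed by the smoothness of the behavior policy, which plays no role under per-step rewards. For a Lipschitz behavior policy in dimension $D>2$ and fully scored data, the rate is $N^{-2/(D+2)}$.

### B. Related Works

**Trajectory-Wise Reward RL.** Least-squares reward redistribution was analyzed for online tabular MDPs in [7] and made scalable in [8]. The offline guarantees [3]–[5] assume (1), as do the online results with function approximation in [9], [10]. Chen et al. [9] prove an exponential separation for online exploration with nonlinear rewards. Our separation is offline, with linear rewards and constant coverage. Lancewicki and Mansour [11] observed that past rewards cancel when two actions at the same state are compared, and they used this online, where the learner knows its own policy. RUDDER [12] introduced differences of consecutive action values as proxy rewards. We use both ideas.

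**Offline RL.** Pessimistic value iteration [2] learns linear MDPs from per-step rewards with no dependence on the number of states and no knowledge of the behavior policy. The policy optimization part of MARD adapts the pessimistic actor-critic method of Zanette, Wainwright and Brunskill [13]. It measures values relative to the behavior policy, as in [14].

**Causal Inference.** The one-step version of our obstacle is known in statistics. Robins and Ritov [15] showed that knowing the propensity score can decide whether uniformly consistent estimation is possible. The closest result is by Zeng et al. [16], who estimate one constant treatment effect with an $S$-valued confounder under overlap. They obtain the squared error $1/N+S/N^2$, and their lower bound makes categories seen only once uninformative. We use the same principle. Our continuous exponent at $T=N$ is the one found for treatment effect functionals in [17]. Action randomization is also used against arbitrary baselines in semiparametric bandits [18].

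We show that adding up the rewards creates this obstacle inside a fully observed linear MDP, which has no confounding problem under per-step feedback. We then solve the sequential policy optimization problem under single-policy coverage alone, with sharp dependence on dimension, horizon, coverage and unscored data.

## II. Preliminary and Problem Formulation

### A. Episodic Markov Decision Process

The state space $\mathcal S$ is standard Borel, the action space $\mathcal A$ is finite with $|\mathcal A|\ge2$, and the horizon is $H\ge 2$. Each episode starts from a fixed state $s_1$. Write $x_h=(s_h,a_h)$. At step $h$, the environment draws the pair $(r_h,s_{h+1})\in[0,1]\times\mathcal S$ from a law that depends only on $h$ and $x_h$. Let
$$R_h(x)=\mathbb E[r_h\mid x_h=x],\qquad (\mathbb P_hf)(x)=\mathbb E[f(s_{h+1})\mid x_h=x].$$
For a Markov policy $\pi$, let $V_h^\pi$ and $Q_h^\pi$ be the usual value functions, and let $\rho_h^\pi$ be the law of $x_h$. Let $J(\pi)$ be the expected total reward, let $\pi^*$ be an optimal Markov policy, and set
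$$\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi).$$
A learner may output any randomized policy that uses past states and actions.

### B. Trajectory-Wise Reward and Offline RL

The dataset consists of $T$ independent trajectories $\tau=(x_1,\dots,x_H)$ generated by an unknown Markov policy $\mu$. The first $N$ of them, where $2\le N\le T$, carry a score $Y\in[0,H]$ with
$$\mathbb E[Y\mid\tau,r_1,\dots,r_H]=\sum_{h=1}^H r_h .$$
The rewards $r_h$ are not observed. We call the score *exact* if $Y=\sum_hr_h$, as in [3]. The noisy scores of [5] correspond to deterministic rewards. We do not assume (1).

### C. Linear MDP and Coverage

**Assumption 1 (Linear MDP).** The learner knows a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. For each $h$ there are an unknown vector $\theta_h$ and an unknown linear map $\nu_h$ such that, for all bounded measurable $f$,
$$R_h=\langle\phi,\theta_h\rangle,\quad \mathbb P_hf=\langle\phi,\nu_h(f)\rangle,\quad \|\theta_h\|_2\le\sqrt d,\quad\|\nu_h(f)\|_2\le\sqrt d\,\|f\|_\infty .$$

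It follows that $Q_h^\pi=\langle\phi,w_h^\pi\rangle$ with $w_h^\pi=\theta_h+\nu_h(V_{h+1}^\pi)$. This vector lies in the known symmetric convex set
$$\mathcal W=\Big\{w:\ \|w\|_2\le H\sqrt d,\ \ \sup_x|\langle\phi(x),w\rangle|\le H\Big\}.$$

**Assumption 2 (Single-Policy Concentrability).** For every $h$, we have $\rho_h^{\pi^*}\le C\rho_h^\mu$.

This is the coverage condition of [5]. We do not use the condition of [3] that the stacked feature $(\phi(x_1),\dots,\phi(x_H))$ has a nonsingular second moment. In a linear MDP that vector is always orthogonal to $(\nu_1(1),-\nu_1(1),0,\dots,0)$.

**Notations.** We write $\phi(s,\pi_h)=\sum_a\pi_h(a|s)\phi(s,a)$, $\|w\|_\Lambda=(w^\top\Lambda w)^{1/2}$ and $\iota=\log(dHN|\mathcal A|/\delta)$ for $\delta\in(0,1)$. The letter $c$ denotes a positive absolute constant that may change between lines. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(dHN|\mathcal A|)$.

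## III. Algorithm

We call the first $n=\lfloor N/2\rfloor$ trajectories *primary* and the other $m=T-n$ the *pool*. Given $s_h$, the behavior policy draws $a_h$ independently of the past. Hence
$$\mathbb E[Y\mid s_h=s,a_h=a]=b_h(s)+\langle\phi(s,a),w_h^\mu\rangle,\qquad b_h(s)=\mathbb E\Big[\sum_{t<h}r_t\,\Big|\,s_h=s\Big].\tag{3}$$
Assumption 1 constrains expectations taken forward in time. It does not place $b_h$, which looks backward, in any small function class. MARD therefore cancels $b_h$ without estimating it.

**Action Matching.** The algorithm takes a partition of $\mathcal S$ into $G$ cells and a tolerance $\eta\in[0,1]$. For finite $\mathcal S$, the default is one cell per state and $\eta=0$. At each step $h$ and in each cell, pair the $k$-th primary visitor with the $k$-th pool visitor whenever both exist. Let $\mathcal M_h$ be the set of matched primary indices. For $i\in\mathcal M_h$, let $\tilde a_h^i$ be the partner's action and define
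$$z_h^i=\phi(s_h^i,a_h^i)-\phi(s_h^i,\tilde a_h^i).$$

**Reward Redistribution.** Start from $\Gamma_h=I$ and scan $\mathcal M_h$ in increasing order. Keep $i$ if $\|z_h^i\|_{\Gamma_h^{-1}}\ge\eta$, and in that case add $z_h^i(z_h^i)^\top$ to $\Gamma_h$. This selection rule, borrowed from misspecified linear bandits [19], limits the bias from inexact matches. It keeps every pair when $\eta=0$. With $\mathcal I_h$ the kept set, define
$$\widehat q_h=\Gamma_h^{-1}\sum_{i\in\mathcal I_h}2Y^iz_h^i.\tag{4}$$
This estimates $w_h^\mu$ in the directions that distinguish actions at the same state. A candidate $q=(q_h)_h$ defines the proxy reward $\langle\phi(x_h),q_h\rangle-\langle\phi(x_{h+1}),q_{h+1}\rangle$. When $q=w^\mu$, its mean given $x_h$ is $R_h(x_h)$.

**Pessimistic Policy Evaluation.** For a function $g$ on $\mathcal S\times\mathcal A$, let
$$\Lambda_h=I+\sum_{i\le n}\phi(x_h^i)\phi(x_h^i)^\top,\qquad \widehat\nu_h(g)=\Lambda_h^{-1}\sum_{i\le n}\phi(x_h^i)\,g(x_{h+1}^i).$$
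Given a policy $\pi$ and vectors $w_h,q_h\in\mathcal W$, put
$$g_h(s,a)=\langle\phi(s,\pi_h),w_h\rangle-\langle\phi(s,a),q_h\rangle,\qquad g_{H+1}=0 .$$
The critic computes a pessimistic estimate of $J(\pi)-J(\mu)$:
$$\min_{w,q\in\mathcal W^H}\ \frac1n\sum_{i\le n}g_1(x_1^i)\quad\text{s.t.}\quad\|q_h-\widehat q_h\|_{\Gamma_h}\le\beta,\quad\|w_h-q_h-\widehat\nu_h(g_{h+1})\|_{\Lambda_h}\le\beta\quad\forall h.\tag{5}$$
This is a convex program in $2dH$ variables. Separation over $\mathcal W$ only requires maximizing a linear function of the known features.

> **Algorithm 1: Matched-Action Reward Decomposition (MARD)**
>
> **Input:** dataset, partition, tolerance $\eta$, radius $\beta$.
>
> 1. For every $h$, match actions and compute $\Gamma_h$ and $\widehat q_h$ as in (4).
> 2. Set $K=\lceil2n\log|\mathcal A|\rceil$, $\gamma=1/(H\sqrt n)$ and $v_h^1=0$.
> 3. For $k=1,\dots,K$, let $\pi_h^k(a|s)\propto\exp\langle\phi(s,a),v_h^k\rangle$. Solve (5) for $\pi^k$ to obtain $(w^k,q^k)$, taking zero if it is infeasible. Set $v_h^{k+1}=v_h^k+\gamma w_h^k$.
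>
> **Output:** the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^K$.

If $\mu$ can be sampled, no matching is needed. We then take $\mathcal M_h=\{1,\dots,n\}$ and $\eta=0$, and draw $\tilde a_h^i\sim\mu_h(\cdot|s_h^i)$ independently.

## IV. Main Results

### A. Suboptimality of MARD

**Assumption 3 (Resolution of the Partition).** Whenever $s$ and $s'$ share a cell, $\mu_h(a|s)\le e^\eta\mu_h(a|s')$ for all $h$ and $a$.

On a finite state space, the default partition satisfies this for every $\mu$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $\beta=c_0H\sqrt{d\iota}$ for a sufficiently large absolute constant $c_0$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat\pi)\le cH^2\sqrt{d\iota}\,\Big(\sqrt{\frac CN}+C\sqrt{\frac G{NT}}+\eta\Big).$$
*If $\mu$ can be sampled, Assumption 3 is not needed and only the first term remains.*

The algorithm does not need to know $C$. For fixed $d,H,C$ and $T=N$, the bound is informative once $N$ exceeds $\sqrt G$ by a logarithmic factor. At that sample size most cells have never been visited, so the behavior policy itself cannot be estimated.

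**Discussion of Proof of Theorem 1.** There are two main steps. First, we condition on the unordered pair of matched actions. Which of the two the primary trajectory took is then a nearly fair coin, so (4) is a regression in which $b_h$ enters as noise, up to a bias of order $H\eta$. Second, matches are not distributed like the data. A cell of probability $p$ supplies about $np\min\{1,mp\}$ of them, which underweights rare cells. We prove a change of measure from this distorted design to $\pi^*$ that needs no lower bound on state or action probabilities.

### B. Minimax Rate for Finite State Spaces

**Theorem 2.** *Let $S\ge d\ge4$ and $C\ge4$. For every learner there is an instance with $S$ states and two actions that satisfies Assumptions 1 and 2 and has*
$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge c\min\Big\{H,\ H\sigma\sqrt d\,\Big(\sqrt{\frac CN}+C\sqrt{\frac S{NT}}\Big)\Big\},\tag{6}$$
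*where $\sigma=H$. If the scores are required to be exact, (6) holds with $\sigma=\sqrt H$. In both cases:*

1. *The bound holds even if the learner knows the transition kernel.*
2. *For $C=4$, it holds even if $\rho_h^\pi\le4\rho_h^\mu$ for every policy $\pi$.*
3. *If the learner knows $\mu$, it holds without the term containing $S$.*

Combining this with Theorem 1, applied with $G=S$, $\eta=0$ and $\delta=1/N$, gives our main result.

**Corollary 1.** *For $S\ge d\ge4$ and $C\ge4$, the minimax expected suboptimality under Assumptions 1 and 2 is*
$$\widetilde\Theta\Big(\min\Big\{H,\ H^2\sqrt d\,\Big(\sqrt{\frac CN}+C\sqrt{\frac S{NT}}\Big)\Big\}\Big).$$
*If $\mathcal S$ is infinite, it is at least $cH$ for all $N$ and $T$, even with exact scores.*

The last statement holds because an infinite state space contains every finite instance.

The ratio of the two terms is $\sqrt{CS/T}$. Hence unscored trajectories improve the rate until $T\asymp CS$, at which point they are as useful as knowing $\mu$. For tabular features we have $d\ge S$, so the first term dominates whenever the rate is nontrivial. The second term is therefore invisible in tabular analyses.

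For exact scores, our bounds match in $N,T,S,d,C$ and differ by a factor $\sqrt H$. We do not close this gap.

**Discussion of Proof of Theorem 2.** The hard instance has many states with identical features and identical futures. Each has a hidden sign that affects both the reward for entering it and the action that $\mu$ prefers in it. We arrange these effects so that the better action tends to follow a worse reward. The two cancel exactly in the law of the total, and only repeated visits to a state reveal which action is better.

The same mechanism defeats existing methods on very small problems. Call a learner *feature-based* if it sees each trajectory only through $(\phi(s_h,\cdot),a_h)_{h\le H}$ and its score. Linear PARTED [3] is an example.

**Proposition 1.** *There are two instances with $S=d=C=4$, exact scores, and the same transitions and behavior policy, such that every feature-based learner has expected suboptimality at least $H/24$ on one of them, for all $N$ and $T$.*

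A consistent learner must therefore use distinctions between states that are irrelevant to optimal control.

### C. Minimax Rate for Continuous State Spaces

By Corollary 1, a continuous state space requires a further assumption. Smoothness of the behavior policy is enough. Let $\mathcal S=[0,1]^D$, and suppose that for a known $\alpha\in(0,1]$,
$$\mu_h(a|s)\le\exp\big(\|s-s'\|_\infty^\alpha\big)\,\mu_h(a|s')\qquad\text{for all }h,a,s,s'.\tag{7}$$

**Theorem 3.** *Let $d\ge4$ and $C\ge4$, and put*
$$\varepsilon_{N,T}=\sqrt{\frac CN}+\Big(\frac{C^2}{NT}\Big)^{\alpha/(D+2\alpha)} .$$
*Under Assumptions 1 and 2 and condition (7), MARD with a cubic partition has expected suboptimality $\widetilde O(2^{D/2}H^2\sqrt d\,\varepsilon_{N,T})$. Every learner has expected suboptimality at least $cH\min\{1,\varepsilon_{N,T}\}$ on some such instance with exact scores.*

For fixed $d,H,D$, this determines the rate in $N$, $T$ and $C$. With fully scored data, the usual rate $N^{-1/2}$ is attainable up to logarithms if and only if $D\le2\alpha$.

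## V. Conclusion

When rewards may depend on the next state, trajectory-wise feedback brings the size of the state space back into the sample complexity of linear MDPs. We determined the resulting minimax rate and attained it by matching actions. The extra cost comes from not knowing the behavior policy, so it can be avoided by storing that policy with the data or reduced by collecting unscored trajectories. Two questions remain open: the factor $\sqrt H$ for exact scores, and the rate for behavior policies of smoothness $\alpha>1$.

## Appendix A: Proof Flow of Theorem 1

We may assume $n\ge6\log(12/\delta)$, since otherwise the claimed bound exceeds $H$. Note that $n\ge N/3$ and $m\ge\max\{n,T/2\}$.

Let $\mathcal G$ be the class of functions $g(s,a)=\langle\phi(s,\pi_v),w\rangle-\langle\phi(s,a),q\rangle$, where $w,q\in\mathcal W$, $\pi_v(a|s)\propto\exp\langle\phi(s,a),v\rangle$ and $\|v\|_2\le K\sqrt d$. It contains every $g_h$ considered by the algorithm. Write $g(s,\mu_h)=\sum_a\mu_h(a|s)g(s,a)$, and define
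$$\bar\phi_h=\mathbb E_{\pi^*}[\phi(x_h)],\qquad\bar\psi_h=\mathbb E_{\pi^*}[\phi(x_h)-\phi(s_h,\mu_h)].$$
Each of the next three lemmas holds with probability at least $1-\delta/3$.

**Lemma 1.** *For all $h$, $\|\widehat q_h-w_h^\mu\|_{\Gamma_h}\le\beta$.*

**Lemma 2.** *For all $g\in\mathcal G$ and $h<H$,*
$$\big\|\widehat\nu_h(g)-\nu_h\big(g(\cdot,\mu_{h+1})\big)\big\|_{\Lambda_h}\le\beta,\qquad\Big|\frac1n\sum_{i\le n}g(x_1^i)-g(s_1,\mu_1)\Big|\le\frac\beta{\sqrt n}.$$

**Lemma 3.** *For all $h$, all $e\in4\mathcal W$ with $\|e\|_{\Lambda_h}\le2\beta$, and all $u\in2\mathcal W$ with $\|u\|_{\Gamma_h}\le2\beta$,*
$$|\langle\bar\phi_h,e\rangle|\le c\beta\sqrt{\frac Cn},\qquad|\langle\bar\psi_h,u\rangle|\le c\beta\Big(\sqrt{\frac Cn}+C\sqrt{\frac G{nm}}+\eta\Big).$$
*If $\mu$ is sampled, only the first term of the second bound remains.*

Work on the intersection of these events. Fix an iteration $k$ and omit it from the notation.

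The pair $(w^\pi,w^\mu)$ is feasible in (5). The first constraint follows from Lemma 1. For this pair, $g_h(\cdot,\mu_h)=V_h^\pi-V_h^\mu$ and $w_h^\pi-w_h^\mu=\nu_h(V_{h+1}^\pi-V_{h+1}^\mu)$, so the second follows from Lemma 2.

Now let $(w,q)$ be the minimizer, and write $\bar g_h=g_h(\cdot,\mu_h)$ for its functions. Comparing the two objective values through Lemma 2 gives
$$\bar g_1(s_1)\le J(\pi)-J(\mu)+2\beta/\sqrt n.\tag{8}$$
Define
$$e_h=w_h-q_h-\nu_h(\bar g_{h+1}),\qquad u_h=w_h^\mu-q_h,\qquad\mathrm{reg}_h=\mathbb E_{\pi^*}\langle\phi(s_h,\pi_h^*)-\phi(s_h,\pi_h),w_h\rangle .$$
Since $\|\bar g_{h+1}\|_\infty\le2H$, we have $e_h\in4\mathcal W$, and clearly $u_h\in2\mathcal W$. The constraints in (5) and Lemmas 1 and 2 give $\|e_h\|_{\Lambda_h}\le2\beta$ and $\|u_h\|_{\Gamma_h}\le2\beta$. By the definitions and Assumption 1,
$$\begin{aligned}\mathbb E_{\pi^*}\bar g_h(s_h)&=-\mathrm{reg}_h+\langle\bar\phi_h,w_h-q_h\rangle+\langle\bar\psi_h,q_h\rangle\\&=-\mathrm{reg}_h+\langle\bar\phi_h,e_h\rangle+\langle\bar\psi_h,q_h\rangle+\mathbb E_{\pi^*}\bar g_{h+1}(s_{h+1}).\end{aligned}$$
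The performance difference identity [20] states that
$$J(\pi^*)-J(\mu)=\sum_h\mathbb E_{\pi^*}[Q_h^\mu(x_h)-V_h^\mu(s_h)]=\sum_h\langle\bar\psi_h,w_h^\mu\rangle .$$
Telescoping the recursion and using (8), we obtain
$$\mathrm{SubOpt}(\pi)\le\frac{2\beta}{\sqrt n}+\sum_{h=1}^H\big[\langle\bar\psi_h,u_h\rangle-\langle\bar\phi_h,e_h\rangle+\mathrm{reg}_h\big].\tag{9}$$

Lemma 3 bounds the two inner products. At each state and step, the actor runs exponential weights with gains in $[-H,H]$. Its regret on any gain sequence is at most $\gamma^{-1}\log|\mathcal A|+\gamma KH^2/2$ [21, Theorem 2.2]. The average of $\mathrm{reg}_h$ over $k$ is therefore at most $H/\sqrt n$. Averaging (9) over $k$ proves Theorem 1. ∎

## Appendix B: Proof of Lemma 1

Fix $h$. Condition on the step-$h$ states of all trajectories, which determine the matching, and on the unordered pairs $\{a_h^i,\tilde a_h^i\}$. This determines every $z_h^i$ up to sign, and hence determines $\mathcal I_h$ and $\Gamma_h$. The matched pairs of trajectories are disjoint, so they remain independent. Pairs with equal actions have $z_h^i=0$ and can be ignored.

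Take a pair with primary state $s$, pool state $s'$ and distinct actions $a^+,a^-$, labeled by a fixed order on $\mathcal A$. When $\mu$ is sampled, set $s'=s$. Let $\zeta_i=\pm1$ according as $a_h^i=a^\pm$, and put $\bar z_i=\phi(s,a^+)-\phi(s,a^-)$. Then $z_h^i=\zeta_i\bar z_i$. The conditional odds of $\zeta_i=1$ are
$$\frac{\mu_h(a^+|s)\,\mu_h(a^-|s')}{\mu_h(a^-|s)\,\mu_h(a^+|s')}\in[e^{-2\eta},e^{2\eta}],$$
so $|\mathbb E\zeta_i|\le\tanh\eta\le\eta$. Let $y^\pm=\mathbb E[Y\mid s_h=s,a_h=a^\pm]\in[0,H]$. By (3),
$$\mathbb E[2\zeta_iY^i]=(y^+-y^-)+(\mathbb E\zeta_i)(y^++y^-)=\langle\bar z_i,w_h^\mu\rangle+\epsilon_i,\qquad|\epsilon_i|\le2H\eta .$$
The variables $\xi_i=2\zeta_iY^i-\mathbb E[2\zeta_iY^i]$ are independent and centered, and each lies in an interval of length $4H$. By (4),
$$\Gamma_h(\widehat q_h-w_h^\mu)=-w_h^\mu+\sum_{i\in\mathcal I_h}\bar z_i\xi_i+\sum_{i\in\mathcal I_h}\bar z_i\epsilon_i .$$
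Lemma 4 in Appendix G gives, with probability at least $1-\delta/(3H)$,
$$\|\widehat q_h-w_h^\mu\|_{\Gamma_h}\le H\sqrt d+6H\sqrt{2d+\log(3H/\delta)}+2H\eta\sqrt{|\mathcal I_h|}.$$
Each kept pair multiplies $\det\Gamma_h$ by at least $1+\eta^2\ge e^{\eta^2/2}$, and $\det\Gamma_h\le(1+4n)^d$. Thus $\eta^2|\mathcal I_h|\le2d\log(1+4n)$, and the right side is at most $\beta$. A union bound over $h$ finishes the proof. ∎

## Appendix C: Proof of Lemma 2

We use the standard fact that a subset of a Euclidean ball of radius $R$ in $\mathbb R^d$ has an internal $\epsilon$-net with at most $(1+2R/\epsilon)^d$ points.

In the supremum norm, $g\in\mathcal G$ is $1$-Lipschitz in $w$ and in $q$. It is $H$-Lipschitz in $v$, because its derivative in a direction $v'$ is the covariance of $\langle\phi,w\rangle$ and $\langle\phi,v'\rangle$ under $\pi_v$. Hence $\mathcal G$ has a net of radius $3H/\sqrt n$ and log-cardinality at most $cd\iota$.

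Fix $h<H$ and condition on $(x_h^i)_{i\le n}$. For $g\in\mathcal G$, let $\nu=\nu_h(g(\cdot,\mu_{h+1}))$ and $\xi_i(g)=g(x_{h+1}^i)-\langle\phi(x_h^i),\nu\rangle$. These variables are independent and centered, and each lies in an interval of length $4H$. Also,
$$\Lambda_h(\widehat\nu_h(g)-\nu)=-\nu+\sum_i\phi(x_h^i)\xi_i(g),\qquad\|\nu\|_2\le2H\sqrt d .$$
By Lemma 4(b) and a union bound, with probability at least $1-\delta/6$ the sum has $\Lambda_h^{-1}$-norm at most $cH\sqrt{d\iota}$ for every $h$ and every net point. Moving from a net point to a nearby $g$ changes each $\xi_i$ by at most $6H/\sqrt n$. By Lemma 4(a), this changes the norm by at most $6H$. The first claim follows.

The second claim holds with probability at least $1-\delta/6$ by Hoeffding's inequality on the same net. ∎

## Appendix D: Proof of Lemma 3

Fix $h$. Let $p_j$ and $p_j^*$ be the probabilities that $s_h$ lies in cell $j$ under $\mu$ and $\pi^*$. Since $p_j^*\le Cp_j$, we may discard cells with $p_j=0$. Put
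$$\kappa_j=np_j\min\{1,mp_j\}.$$
Let $\mathbb E_j$ denote expectation over $z=\phi(s,a)-\phi(s,\tilde a)$, where $(s,a)$ and $(s',\tilde a)$ are independent draws from $\rho_h^\mu$ conditioned on cell $j$.

**Step I: Lower tails.** We use $e^{-t}\le1-t/2$ on $[0,1]$. For independent copies $f_1,\dots,f_n$ of a variable $f\in[0,1]$, this gives $\mathbb Ee^{-\sum_if_i}\le e^{-n\mathbb Ef/2}$. By Markov's inequality, with probability at least $1-\delta'$,
$$n\,\mathbb Ef\le2\Big(\sum_{i\le n}f_i+\log\frac1{\delta'}\Big).\tag{10}$$

We need an analogue for matched pairs. Extend the primary and pool samples to infinite independent sequences. Match only their first $n'$ and $m'$ members, where $n'$ and $m'$ are independent Poisson variables with means $n/2$ and $m/2$. The event $\mathcal E=\{n'\le n,\ m'\le m\}$ has probability at least $1-2e^{-n/6}\ge1-\delta/6$. On $\mathcal E$, the new matching is contained in the actual one.

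In the new matching the cells are independent. The number of pairs in cell $j$ is the minimum of two independent Poisson variables, with means $\lambda_j=np_j/2$ and $\lambda_j'=mp_j/2\ge\lambda_j$. Given these counts, the pairs are independent with the law that defines $\mathbb E_j$.

Split each of the two Poisson variables into $\ell_j=\lceil\lambda_j\rceil$ independent parts of equal mean. Their minimum is at least the number of indices at which both parts are nonzero. That number has law $\mathrm{Bin}(\ell_j,\omega_j)$, where
$$\omega_j=(1-e^{-\lambda_j/\ell_j})(1-e^{-\lambda_j'/\ell_j}).$$
We have $1-e^{-t}\ge\frac12\min\{1,t\}$, and $\lambda_j'/\ell_j\ge1/2$ whenever $\ell_j>1$. Therefore
$$\ell_j\omega_j\ge\tfrac14\lambda_j\min\{1,\lambda_j'/\ell_j\}\ge\tfrac18\lambda_j\min\{1,\lambda_j'\}\ge\kappa_j/32 .$$
For a fixed function $f(z)\in[0,1]$, let $X$ be its sum over the new matching. Then
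$$\mathbb Ee^{-X}\le\prod_j\big(1-\omega_j\mathbb E_jf/2\big)^{\ell_j}\le\exp\Big(-\frac1{64}\sum_j\kappa_j\mathbb E_jf\Big).$$
So, outside an event of probability $\delta'$, the following holds on $\mathcal E$:
$$\sum_j\kappa_j\mathbb E_jf\le64\Big(\sum_{i\in\mathcal M_h}f(z_h^i)+\log\frac1{\delta'}\Big).\tag{11}$$

**Step II: Uniform bounds.** For $u\in2\mathcal W$, let $y_u(z)=(|\langle z,u\rangle|-2\beta\eta)_+\in[0,4H]$. Take nets of radius $H/\sqrt n$ in $4\mathcal W$ and $2\mathcal W$. At the net points, apply (10) to $\langle\phi,e\rangle^2/(16H^2)$ and (11) to $y_u^2/(16H^2)$.

The maps $e\mapsto\langle\phi,e\rangle$ and $u\mapsto y_u$ are $2$-Lipschitz, and all sums have total weight at most $n$. So moving off the net changes the square root of each sum of squares by at most $2H$. A union bound shows that, with probability at least $1-\delta/3$, for all $h$, $e\in4\mathcal W$ and $u\in2\mathcal W$,
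$$n\,\mathbb E_\mu\langle\phi(x_h),e\rangle^2\le c\big(\|e\|_{\Lambda_h}^2+H^2d\iota\big),\qquad\sum_j\kappa_j\mathbb E_jy_u^2\le c\Big(\sum_{i\in\mathcal M_h}y_u(z_h^i)^2+H^2d\iota\Big).$$

Now take $e$ and $u$ as in the lemma. The first right side is at most $c\beta^2$. A discarded pair satisfies $\|z_h^i\|_{\Gamma_h^{-1}}<\eta$ for the final matrix $\Gamma_h$, so $y_u(z_h^i)=0$. The kept pairs contribute at most $\|u\|_{\Gamma_h}^2$. Hence the second right side is also at most $c\beta^2$.

**Step III: Change of measure.** Assumption 2 gives $|\langle\bar\phi_h,e\rangle|^2\le C\,\mathbb E_\mu\langle\phi(x_h),e\rangle^2$, which proves the first claim.

For the second claim, note that $\langle\bar\psi_h,u\rangle$ is the mean of $\langle\phi(s,a)-\phi(s,\tilde a),u\rangle$ under $(s,a)\sim\rho_h^{\pi^*}$ and $\tilde a\sim\mu_h(\cdot|s)$. By Assumption 3, for $s$ in cell $j$ the law $\mu_h(\cdot|s)$ is at most $e^\eta\le3$ times the law of $\tilde a$ under $\mathbb E_j$. Apply Cauchy–Schwarz and Assumption 2 within each cell, and then Cauchy–Schwarz across cells:
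$$|\langle\bar\psi_h,u\rangle|\le2\beta\eta+3\sum_j\sqrt{p_j^*\cdot Cp_j\,\mathbb E_jy_u^2}\le2\beta\eta+c\beta\Big(\sum_j\frac{Cp_j^*p_j}{\kappa_j}\Big)^{1/2}.$$
Finally,
$$\sum_j\frac{Cp_j^*p_j}{\kappa_j}\le\sum_jCp_j^*\Big(\frac1n+\frac1{nmp_j}\Big)\le\frac Cn+\frac{C^2G}{nm}.$$

If $\mu$ is sampled, the $z_h^i$ are independent and identically distributed, so we use (10) in place of (11). This gives $n\,\mathbb E\langle z,u\rangle^2\le c\beta^2$, and Assumption 2 gives $|\langle\bar\psi_h,u\rangle|^2\le C\,\mathbb E\langle z,u\rangle^2$. ∎

## Appendix E: Proof of Theorem 2 and Proposition 1

Let $\mathrm{hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the following standard facts. The distance $\mathrm{hel}$ is a metric, and $\mathrm{TV}\le\mathrm{hel}\le\sqrt{\chi^2}$. Its square is subadditive over products. If a variable has the same law under $P$ and $Q$, then $\mathrm{hel}^2$ is at most its conditional average given that variable.

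### A. The Hard Instances

Fix integers $B,M\ge1$ and numbers $\lambda\in(0,1/2]$ and $\Delta\in(0,\lambda/4]$. Let $L=\lfloor H/2\rfloor\ge H/3$. The actions are $\pm1$. The states are a hub $o=s_1$, a sink, and $B$ groups of $M$ decision states each.

Action $+1$ at the hub leads to a uniformly random decision state. Every decision state leads back to the hub. Action $-1$ at the hub leads to the sink, which is absorbing.

The features are one-hot with $2B+2$ coordinates. One is for $(o,+1)$, one is shared by $(o,-1)$ and the sink, and one is for each pair of a group and an action. Any spare states are unreachable copies of the sink, and any spare coordinates are zero.

Block $\ell\le L$ consists of steps $2\ell-1$ and $2\ell$. It has a sign $\vartheta_{\ell j}$ for each group $j$ and a sign $v_{\ell s}$ for each decision state $s$. For $s$ in group $j$, put $u_{\ell s}=\vartheta_{\ell j}v_{\ell s}$. When the agent moves from the hub to $s$ in block $\ell$ and then plays $a$,
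$$r_{2\ell-1}\sim\mathrm{Ber}\Big(\frac12-\frac\Delta\lambda u_{\ell s}\Big),\qquad\mu_{2\ell}(a|s)=\frac{1+\lambda v_{\ell s}a}2,\qquad r_{2\ell}\sim\mathrm{Ber}\Big(\frac12+\Delta\vartheta_{\ell j}a\Big).\tag{12}$$
Both reward means lie in $[1/4,3/4]$. All other rewards are zero. In every state, $\mu$ plays $+1$ with probability $4/C$ at step $1$ and with probability one at later odd steps. At even steps it is uniform outside the decision states.

The score is either exact, in which case $\sigma=\sqrt H$, or equal to $H\cdot\mathrm{Ber}(\sum_hr_h/H)$, in which case $\sigma=H$.

The joint law of $(r_h,s_{h+1})$ depends on $x_h$ only through its one-hot feature, so Assumption 1 holds. An optimal policy plays $+1$ at the hub and $\vartheta_{\ell j}$ in group $j$. The behavior policy avoids the sink with probability $4/C$ and gives each decision action probability at least $1/4$, so Assumption 2 holds. The transitions do not depend on any sign, which will give item 1 of the theorem.

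### B. Reduction to Testing

Draw all signs $\vartheta_{\ell j}$ and $v_{\ell s}$ independently and uniformly. Rewards are nonnegative, so we may assume that the output policy always plays $+1$ at the hub. Let $\mathrm{err}_{\ell j}$ be its probability of playing $-\vartheta_{\ell j}$ at step $2\ell$, given that it is in group $j$. Then
$$\mathrm{SubOpt}(\widehat\pi)=\frac{2\Delta}B\sum_{\ell,j}\mathrm{err}_{\ell j}.\tag{13}$$
Let $P_\pm$ be the law of the data given $\vartheta_{\ell j}=\pm1$. The action probabilities in (13) are determined by $\widehat\pi$ alone, so they define a test of $P_+$ against $P_-$. Therefore $\mathbb E\,\mathrm{err}_{\ell j}\ge(1-\mathrm{TV}(P_+,P_-))/2$, and
$$\mathrm{hel}(P_+,P_-)\le\tfrac12\ \text{ for all }\ell,j\quad\Longrightarrow\quad\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge H\Delta/6.\tag{14}$$

### C. Only Repeated Visits Are Informative

Fix $(\ell,j)$ and drop these indices. Condition on the signs of all other block-group pairs, on all visited states, and on all actions except those taken in group $j$ at step $2\ell$. Decision actions do not affect transitions, so these variables are independent of $\vartheta$ and of the signs $v_s$ in this group.

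For a state $s$ in the group, let $t_s$ be the number of trajectories that visit it at step $2\ell$, and let $n_s$ be the number of those that are scored. Call their step-$2\ell$ actions and their scores the *bundle* of $s$. Under each of $P_\pm$, the bundles are conditionally independent. The remaining scores are independent of the bundles and have the same law under $P_+$ and $P_-$. Let $\mathrm{hel}_s$ be the distance between the two laws of the bundle of $s$.

**(i) If $n_s=0$ or $t_s=1$, then $\mathrm{hel}_s=0$.** If $n_s=0$, the bundle contains only actions, whose law depends only on $v_s$. If $n_s=t_s=1$, the action $a$ is uniform and $\mathbb E[v_s\mid a]=\lambda a$. By (12), given $a$ the two rewards of the block are independent with laws
$$\mathrm{Ber}(\tfrac12-\Delta\vartheta a)\quad\text{and}\quad\mathrm{Ber}(\tfrac12+\Delta\vartheta a).\tag{15}$$
Flipping $\vartheta$ exchanges these laws. The law of their sum, and hence of the score, is unchanged.

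**(ii) Always, $\mathrm{hel}_s^2\le225\,n_s\Delta^2/(\lambda\sigma)^2$.** Condition also on $v_s$. The visitors become independent, and their actions have the same law under both hypotheses. Flipping $\vartheta$ changes two reward means, by $2\Delta/\lambda$ and $2\Delta$. By Lemma 5 in Appendix G and the triangle inequality, each scored visitor contributes distance at most $15\Delta/(\lambda\sigma)$.

**(iii) Always, $\mathrm{hel}_s^2\le16\,t_s\lambda^2$.** Condition instead on $u_s$, which is also uniform under both hypotheses. Flipping $\vartheta$ now flips $v_s$. This changes the action law by squared distance $2(1-\sqrt{1-\lambda^2})\le2\lambda^2$. Given the action, it changes only the second reward mean, by $2\Delta$. So each visitor contributes distance at most $\sqrt2\lambda+10\Delta/\sigma\le4\lambda$.

A trajectory visits the group at step $2\ell$ with probability $p=4/(CB)$. Hence
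$$\mathbb E\sum_sn_s=Np,\qquad\mathbb E\sum_sn_s(t_s-1)\le NTp^2/M .$$
Outside case (i), we have $n_s\le n_s(t_s-1)$ and $t_s\le2n_s(t_s-1)$. Summing over the bundles gives the two bounds
$$\mathrm{hel}^2(P_+,P_-)\le\frac{225\Delta^2}{\lambda^2\sigma^2}\,n_0,\qquad n_0=\min\Big\{Np,\ \frac{NTp^2}M\Big\},\tag{16}$$
$$\mathrm{hel}^2(P_+,P_-)\le32\lambda^2\,\frac{NTp^2}M.\tag{17}$$

### D. Completing the Proofs

**Proof of Theorem 2.** Take $B=\lfloor(d-2)/2\rfloor\ge d/5$ and $M=\lfloor(S-2)/B\rfloor$, so that $BM\ge S/4$. Set $\lambda=1/2$ and $\Delta=\min\{1/8,\ \sigma/(60\sqrt{n_0})\}$. By (16), the condition in (14) holds. Moreover,
$$\frac1{\sqrt{n_0}}=\max\Big\{\sqrt{\frac{CB}{4N}},\ \frac C4\sqrt{\frac{B\cdot BM}{NT}}\Big\}\ge c\sqrt d\,\Big(\sqrt{\frac CN}+C\sqrt{\frac S{NT}}\Big).$$
This proves (6) on average over the signs, and therefore for some choice of signs.

For item 2, let action $-1$ at the hub duplicate action $+1$, and let $\mu$ be uniform there. The sink becomes unreachable, every occupancy ratio is at most $4$, and the argument is unchanged.

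For item 3, reveal all signs $v_{\ell s}$, which determine $\mu$. Bound (ii) still applies to every bundle, so (16) holds with $n_0=Np$. ∎

**Proof of Proposition 1.** Take $B=1$, $M=2$, $C=4$, $\lambda=1/2$ and $\Delta=1/8$. In every block, give the two decision states the signs $v=+1$ and $v=-1$. Let all $\vartheta_{\ell1}$ equal a common sign $\vartheta$, whose two values define the two instances.

The decision states have the same features. For a feature-based learner, the sign $v$ at each visit is thus hidden, uniform, and independent across blocks and trajectories. The calculation (15) applies to every block, so the learner's input has the same law in both instances. By (13), its suboptimality averaged over $\vartheta$ is at least $L\Delta\ge H/24$. ∎

## Appendix F: Proof of Theorem 3

**Upper bound.** If $NT<C^2$, the bound exceeds $H$. Otherwise, partition $[0,1]^D$ into $k^D$ cubes of side $1/k$, where $k=\lceil(NT/C^2)^{1/(D+2\alpha)}\rceil$. By (7), Assumption 3 holds with $\eta=k^{-\alpha}$. Both $\eta$ and $C\sqrt{k^D/(NT)}$ are at most $2^{D/2}(C^2/(NT))^{\alpha/(D+2\alpha)}$. Apply Theorem 1 with $\delta=1/N$.

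**Lower bound.** Use the instances of Appendix E with exact scores, $B=1$, $M=k^D$ and $\lambda=k^{-\alpha}/4$. Place the hub and the sink at two corners of $[0,1]^D$. Treat every other point as a decision state, and let the hub lead uniformly to the centers of the $k^D$ cubes.

On the cube with center $s_0$, extend the behavior sign by
$$v_\ell(s)=v_{\ell s_0}\big(1-2k\|s-s_0\|_\infty\big),$$
and set $\mu_{2\ell}(a|s)=(1+\lambda v_\ell(s)a)/2$. The function $v_\ell$ vanishes on the boundaries of the cubes. In particular it vanishes at the sink, so the law of the data is as in Appendix E. It is also bounded by $1$ and $2k$-Lipschitz, which gives $|v_\ell(s)-v_\ell(s')|\le2k^\alpha\|s-s'\|_\infty^\alpha$. Consequently,
$$\big|\log\mu_{2\ell}(a|s)-\log\mu_{2\ell}(a|s')\big|\le2\lambda\,|v_\ell(s)-v_\ell(s')|\le\|s-s'\|_\infty^\alpha .$$
At odd steps $\mu$ does not depend on the state. Thus (7) holds.

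Choose $\Delta=\lambda/4$ and $k=\lceil(128NT/C^2)^{1/(D+2\alpha)}\rceil$. By (17),
$$\mathrm{hel}^2(P_+,P_-)\le\frac{32NT}{C^2k^{D+2\alpha}}\le\frac14 .$$
Then (14) gives the lower bound $Hk^{-\alpha}/96\ge cH\min\{1,(C^2/(NT))^{\alpha/(D+2\alpha)}\}$.

Alternatively, choose $k=1$ and $\Delta=\min\{1/16,\ 1/(120\sqrt{Np})\}$. Then (16) and (14) give $cH\min\{1,\sqrt{C/N}\}$. The larger of the two bounds proves the theorem. ∎

## Appendix G: Other Useful Lemmas

**Lemma 4.** *Let $z_1,\dots,z_k\in\mathbb R^d$ be fixed, and let $\Gamma=I+\sum_iz_iz_i^\top$.*

*(a) For every $\epsilon\in\mathbb R^k$, $\|\sum_iz_i\epsilon_i\|_{\Gamma^{-1}}\le\|\epsilon\|_2$.*

*(b) Let $\xi_i$ be independent and centered, each in an interval of length $4H$. With probability at least $1-\delta'$, $\|\sum_iz_i\xi_i\|_{\Gamma^{-1}}\le6H\sqrt{2d+\log(1/\delta')}$.*

*Proof.* Every unit vector $u$ satisfies $\sum_i\langle u,\Gamma^{-1/2}z_i\rangle^2\le1$. Part (a) follows by Cauchy–Schwarz. For (b), Hoeffding's inequality shows that $\sum_i\langle u,\Gamma^{-1/2}z_i\rangle\xi_i$ exceeds $t$ with probability at most $\exp(-t^2/(8H^2))$. Take a union bound over a $1/2$-net of the unit sphere with at most $5^d$ points. The norm is at most twice the maximum over this net. ∎

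**Lemma 5.** *Let the nonzero rewards be $2L$ independent Bernoulli variables with means in $[1/4,3/4]$, where $L=\lfloor H/2\rfloor$. Changing one mean by $x$ within this interval changes the law of either score in Appendix E by at most $5|x|/\sigma$ in the distance $\mathrm{hel}$.*

*Proof.* For the noisy score, $Y/H$ is Bernoulli with a mean in $[1/6,3/4]$, and this mean changes by $x/H$. Hence $\chi^2\le\frac{36}5x^2/H^2$.

For the exact score, note that $\mathrm{Ber}(t)$ is an equal mixture of a fair coin and $\mathrm{Ber}(2t-1/2)$. Represent each of the other $2L-1$ rewards in this way. Condition on which of them are fair coins and on the values of the rest. The number of fair coins is $F\sim\mathrm{Bin}(2L-1,1/2)$.

Relative to $\mathrm{Bin}(F+1,1/2)$, the sum $\mathrm{Ber}(t)+\mathrm{Bin}(F,1/2)$ has density $1+(2t-1)z$ at $y$, where $z=2y/(F+1)-1$. This density is at least $1/2$, and $\mathbb Ez^2=1/(F+1)$ under the reference law. So the conditional $\chi^2$ divergence is at most $8x^2/(F+1)$. Since $\mathbb E[1/(F+1)]\le1/L$, we get $\mathrm{hel}^2\le8x^2/L\le24x^2/H$. ∎
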